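\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\catname}[1]{\mathbf{#1}}
\newcommand{\Covf}{\catname{Cov}_{f\ell}}
\newcommand{\Met}{\catname{Met}}
\newcommand{\Meti}{\catname{Met}^{\mathrm{inj}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\f}{\mathbf{F}}
\newcommand{\ml}{\mathbf{ML}}
\newcommand{\slc}{\mathbf{SL}}
\newcommand{\lk}{\mathbf{L}^k}
\newcommand{\tI}{\mathsf{I}}
\newcommand{\tN}{\mathsf{N}}
\newcommand{\tS}{\mathsf{S}}
\DeclareMathOperator{\oct}{oct}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[The Price of Avoiding Chaining]{The Price of Avoiding Chaining\\in Overlapping Data Clustering}
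\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many clusters an overlapping clustering needs in order to avoid chaining. We consider flag covers of an $n$-point metric space which keep points at distance at most $\delta$ together and whose clusters have diameter at most $k\delta$. Our principal result is that the worst case requires $\exp(n^{1/k^{1+o(1)}})$ clusters and that this many suffice. No functoriality is assumed. Consequently, the least $k$ compatible with polynomially many clusters is $(\log n)^{1-o(1)}$. For dense Euclidean data the number of clusters is doubly exponential in the dimension, and we find the exact rate. The same lower bounds obstruct dimension reduction for injective envelopes.
\end{abstract}

\maketitle

\section{Introduction}
A partition which keeps all nearby points together must also keep together the ends of every chain of nearby points. This is the chaining effect of single-linkage clustering. Jardine and Sibson \cite{js} proposed to lessen it by letting clusters overlap, taking as clusters the maximally linked sets of a relation that need not be transitive. The axiomatic study of partitions by Kleinberg \cite{kleinberg} and by Carlsson and M\'emoli \cite{cm} later showed how little room there is without overlaps.

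Culbertson, Guralnik, Hansen and Stiller \cite{cghs} joined these two lines of work, with the avoidance of chaining as a stated goal (see also \cite{cgs}). Their methods output flag covers, and they prove that every non-trivial clustering functor lies between maximal linkage and single linkage. Their examples are of two kinds. Maximal linkage and $k$-linkage produce clusters of bounded diameter, but may produce exponentially many of them. The methods of Jardine and Sibson, and those based on graph connectivity, produce polynomially many clusters, but chain along any sufficiently thick path. It is natural to ask whether some method has both virtues.

Graph theory describes when a given relation has few maximally linked sets. The obstruction is a large induced octahedron \cite{by,fht}. Polynomial bounds are known for $c$-closed graphs \cite{frsww} and for powers of sparse graphs \cite{nopz}. A clustering method, however, is free to choose its relation, and it can destroy an octahedron by linking opposite vertices. A lower bound must show that every way of doing this creates new octahedra.

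Related trade-offs occur in metric geometry. Awerbuch and Peleg \cite{ap} construct covers of small multiplicity. Matou\v{s}ek \cite{mat} shows that embedding $n$ points in $\ell_\infty$ with distortion $k$ takes $n^{\Theta(1/k)}$ coordinates. The lower bounds in that subject come from graphs of large girth. These give nothing here, as their maximal cliques are just their edges. More recently, McCabe \cite{mccabe} proved that approximations of the Vietoris--Rips filtration need exponential size for factors below $\sqrt2$, and superlinear size for every constant factor. His bounds are homological and apply to more general approximations than flag covers.

This paper shows that no method has both virtues, and determines the trade-off. Suppose that points at distance at most $\delta$ must share a cluster, and that clusters may have diameter up to $k\delta$. Let $M(n,k)$ be the number of clusters that a flag cover then needs on the worst $n$-point space. Theorems~\ref{thm:lower} and~\ref{thm:upper} give
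\[
\frac{n^{1/(k\,\varphi(k))}}{36\log n}\ \le\ \log M(n,k)\ \le\ \bigl(n^{4/k}+2\bigr)\log n,
\qquad \varphi(k)=2^{O(\sqrt{\log k})}.
\]
Thus, with polynomially many clusters, overlaps shorten the unavoidable chains from length $n-1$ to length about $\log n$, and no further. For dense subsets of a ball in $\R^N$, we show that the logarithm of the least number of clusters is $(k^2/(k^2-1))^{N/2+o(N)}$. We also show that single linkage is the only non-trivial clustering functor with subexponentially many clusters. Finally, we deduce that Matou\v{s}ek's embedding is nearly optimal even when $\ell_\infty^D$ is replaced by an arbitrary $D$-dimensional injective envelope.

Our lower bounds repeatedly compare the diagonals of a configuration with its sides, averaging over a homogeneous family of pairs. This pattern goes back to Enflo \cite{enflo}, who applied it to distances in Hilbert space. Here the relation is arbitrary, and the comparison comes from the inequality of Motzkin and Straus \cite{ms}.

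\section{Definitions}
We follow the terminology of \cite{cghs}. Metric spaces are finite, and distinct points may be at distance zero. Logarithms are to base $2$.

Given a cover $\cC$ of $X$, two points (possibly equal) are \emph{linked} if some member of $\cC$ contains both, and \emph{separated} otherwise. The cover is a \emph{flag cover} if its members, called \emph{clusters}, are exactly the maximal sets of pairwise linked points. Flag covers therefore correspond to symmetric reflexive relations. The \emph{maximal-linkage} cover $\ml_\delta(X)$ corresponds to the relation $d(x,y)\le\delta$, and the \emph{single-linkage} partition $\slc_\delta(X)$ corresponds to its transitive closure.

\begin{definition}
Let $k\ge1$ and $\delta>0$. A flag cover of $(X,d)$ has \emph{stretch $k$ at scale $\delta$} if it is refined by $\ml_\delta(X)$ and refines $\ml_{k\delta}(X)$. Equivalently, points at distance at most $\delta$ are linked, and points at distance greater than $k\delta$ are separated. We write $M(n,k)$ for the least $M$ such that every metric space with at most $n$ points has, at every scale, a flag cover of stretch $k$ with at most $M$ clusters.\qed
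\end{definition}

The $k$-linkage method $\lk_\delta$ links two points when they are joined by $k$ steps of size at most $\delta$. It has stretch $k$, as does every flag cover between $\ml_\delta$ and $\lk_\delta$. The flag condition is essential to the problem, since the $n$ balls of radius $\delta$ form a cover by sets of diameter at most $2\delta$.

\begin{definition}
An \emph{octahedron of order $m$} in a flag cover $\cC$ is a list of separated pairs $(x_1,y_1),\dots,(x_m,y_m)$ such that, for $i\neq j$, each of $x_i,y_i$ is linked to each of $x_j,y_j$. We write $\oct(\cC)$ for the largest order of an octahedron in $\cC$.\qed
\end{definition}

The $2m$ points of an octahedron are necessarily distinct. Choosing one point from each pair gives a pairwise linked set, which lies in a cluster. No cluster contains two of these sets, so
\begin{equation}\label{eq:count}
|\cC|\ge 2^{\oct(\cC)}.
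\end{equation}
The next lemma says that, in the absence of large octahedra, separated pairs force further pairs to be separated.

\begin{lemma}\label{lem:average}
Let $\cC$ be a flag cover of $X$. Let $(x,y)$ be a random pair of points of $X$, and let $A$ be an event on which $x$ and $y$ are separated. Let $(x',y',A')$ be an independent copy. Then
\[
\Pr(A)^2\le \oct(\cC)\sum_{(u,v)}\Pr\bigl(A,\ A',\text{ and $u,v$ are separated}\bigr),
\]
where $(u,v)$ runs over $(x,x')$, $(x,y')$, $(y,x')$ and $(y,y')$.
\begin{proof}
We may assume $\Pr(A)>0$. Form a graph whose vertices are the ordered separated pairs, two of them being adjacent when all four pairs between them are linked. This graph has no loops, and its clique number is $m=\oct(\cC)\geq1$. The theorem of Motzkin and Straus \cite{ms} states that, in a graph of clique number $m$, two independent samples from any distribution on the vertices are adjacent with probability at most $1-1/m$. Apply this to the law of $(x,y)$ given $A$, and take a union bound over the four pairs.
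\end{proof}
\end{lemma}

\section{Flat Clustering}
We first work at a single scale, treating general metric spaces, Euclidean data, and functorial methods in turn.

\subsection{General metric spaces}
A direct use of Lemma~\ref{lem:average} replaces a proportion $p$ of separated pairs by a proportion of about $p^2/\oct(\cC)$ of shorter ones. We cannot afford to square $p$ at every step. We therefore use a lopsided configuration, in which a step either shortens the pairs slightly without squaring $p$, or squares $p$ and shortens them a great deal.

Let $q$ be a prime. Let $P=\mathbb{F}_q^2$ be the set of points of the affine plane, let $L$ be the set of its $q^2$ non-vertical lines, and put $V=P\sqcup L$. Each point lies on $q$ of these lines and each line has $q$ points. We use three types of random ordered pair in $V$:
\begin{enumerate}
\item[($\tI$)] a uniformly random incident pair in $P\times L$;
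\item[($\tN$)] a uniformly random non-incident pair in $P\times L$;
\item[($\tS$)] a uniformly random pair from the same side, that is, from $P^2\sqcup L^2$.
\end{enumerate}

\begin{lemma}\label{lem:plane}
Let $\cC$ be a flag cover of $X$ with $m=\oct(\cC)\ge1$, and let $\psi\colon V\to X$ be any map. Let $p_\tI,p_\tN,p_\tS$ be the probabilities that $\psi$ sends a random pair of the given type to a separated pair. Then
\[
p_\tI\le 12\,m\log q\,\bigl(p_\tN+\sqrt{p_\tS}+q^{-1/2}\bigr).
\]
\begin{proof}
Let $\chi(u,v)$ be $1$ if $\psi(u),\psi(v)$ are separated and $0$ otherwise. For $x\in P$, let $\alpha(x)$ be the proportion of the lines $y$ through $x$ with $\chi(x,y)=1$. A non-zero value of $\alpha$ is at least $1/q$. Hence the points with $\alpha(x)>0$ fall into at most $2\log q$ classes of the form
\[
T=\{x\in P: s/2<\alpha(x)\le s\},\qquad s\in\{1,\tfrac12,\tfrac14,\dots\}.
\]
Fix one class. Let $A$ be the set of incident pairs $(x,y)$ with $x\in T$ and $\chi(x,y)=1$. Put $a=|A|/q^3$ and $\sigma=|T|/q^2$, so that $s\sigma\le2a$. It suffices to prove
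\begin{equation}\label{eq:class}
a\le 6m\bigl(p_\tN+\sqrt{p_\tS}+q^{-1/2}\bigr).
\end{equation}

Let $\alpha_T=\alpha\mathbf{1}_T$, and let $\beta(y)$ be the proportion of the points $x$ on the line $y$ with $(x,y)\in A$. In what follows, $x,x'\in P$ and $y,y'\in L$ are uniform and independent. Lemma~\ref{lem:average}, applied to the image of a random incident pair, gives
\[
\frac{a^2}{m}\le 2\,\E\bigl[\alpha_T(x)\beta(y)\chi(x,y)\bigr]
+\E\bigl[\alpha_T(x)\alpha_T(x')\chi(x,x')\bigr]
+\E\bigl[\beta(y)\beta(y')\chi(y,y')\bigr].
\]
The last two terms sum to at most $2p_\tS$.

For the first term, write $|T\cap y|/q=\sigma+e(y)$, so that $\beta(y)\le\sigma+|e(y)|$. A random line meets the $q$ vertical lines in points that are uniform and pairwise independent. Thus $\E\,e(y)=0$ and $\E\,e(y)^2\le1/q$. Moreover $\E\,\alpha_T(x)=a$ and $\E\,\chi(x,y)\le p_\tN+1/q$. It follows that
\[
\E\bigl[\alpha_T(x)\beta(y)\chi(x,y)\bigr]\le s\sigma\,(p_\tN+1/q)+a\,\E|e(y)|\le a\bigl(2p_\tN+3q^{-1/2}\bigr).
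\]
We obtain $a^2\le ma(4p_\tN+6q^{-1/2})+2mp_\tS$. Hence $a\le m(4p_\tN+6q^{-1/2})+\sqrt{2mp_\tS}$, which implies \eqref{eq:class}.
\end{proof}
\end{lemma}

We can now prove our principal result. For an integer $k\ge1$, put
\[
t=\bigl\lfloor\sqrt{\log k}\bigr\rfloor+1,\qquad \varphi(k)=26\,t^4\,8^t.
\]
Note that $\varphi(k)=2^{O(\sqrt{\log k})}=k^{o(1)}$ as $k\to\infty$.

\begin{theorem}\label{thm:lower}
For all integers $n\ge2$ and $k\ge1$, there is a metric space with at most $n$ points on which every flag cover $\cC$ of stretch $k$ at scale $1$ satisfies
\[
\log|\cC|\ \ge\ \oct(\cC)\ \ge\ \frac{n^{1/(k\,\varphi(k))}}{36\log n}.
\]
\begin{proof}
Put $\theta=2^{-t}$ and $J=t^22^t$. Since $2^{t^2}>k$, we have
\begin{equation}\label{eq:params}
\theta^t<1/k,\qquad (1-\theta)^J\le e^{-t^2}<1/k.
\end{equation}
We construct a space for each prime $q$, and choose $q$ at the end.

\emph{Step 1: long and short vectors.} Let $\Z^V$ have basis $(e_u)_{u\in V}$, and let $G$ be its $J$-th tensor power. Let $\mathcal{D}\subset G$ be the set of all vectors
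\[
(e_{v_1}-e_{u_1})\otimes\cdots\otimes(e_{v_J}-e_{u_J}),\qquad u_i,v_i\in V.
\]
Their coordinates lie in $\{0,\pm1\}$. The set $\mathcal D$ contains $0$, is closed under negation, and has at most $(2q^2)^{2J}$ elements.

For a word $\tau\in\{\tI,\tN,\tS\}^J$, let $g_\tau$ be the random element of $\mathcal{D}$ obtained by choosing the pairs $(u_i,v_i)$ independently, of type $\tau_i$. Give the letters the weights
\[
w(\tI)=1,\qquad w(\tN)=1-\theta,\qquad w(\tS)=\theta,
\]
and let $w(\tau)=\prod_iw(\tau_i)$. A vector is \emph{long} if it is a possible value of $g_{\tI\cdots\tI}$. It is \emph{short} if it is zero or, up to sign, a possible value of some $g_\tau$ with $w(\tau)<1/k$.

We claim that no long vector is a sum of $k$ short vectors. Let $g$ be the long vector given by the incident pairs $(x_i,y_i)$. Define $f_i\colon V\to\R$ by
\[
f_i(x_i)=0,\quad f_i=\theta\text{ on }P\setminus\{x_i\},\quad f_i=1-\theta\text{ on }L\setminus\{y_i\},\quad f_i(y_i)=1.
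\]
For a pair $(u,v)$ of any of the three types, $|f_i(v)-f_i(u)|$ is at most the weight of that type. For type $\tN$ this holds because the pair is not $(x_i,y_i)$. So the linear functional $f=f_1\otimes\cdots\otimes f_J$ has absolute value less than $1/k$ on every short vector. As $f(g)=1$, the claim follows.

\emph{Step 2: a finite space.} Put $B=(2q^2)^{2J(k+1)}$, and choose a prime $\ell$ with $B<\ell\le2B$. There are at most $B$ vectors $g-h_1-\dots-h_k$ with $g$ long and all $h_i$ short. Each is non-zero by Step 1. Its coordinates have absolute value at most $k+1<\ell$, so it is also non-zero modulo $\ell$. A uniformly random homomorphism $G\to\Z/\ell$ therefore annihilates it with probability $1/\ell$. Hence some homomorphism $\pi\colon G\to\Z/\ell$ annihilates none of these vectors.

Let $X=\Z/\ell$, and join two elements by an edge when they differ by the image of a short vector. Let $d$ be the path distance in this graph, truncated at $k+1$. This is a metric, and for every $z\in X$,
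\[
d(z,z+\pi(g))\le1\ \text{ if $g$ is short},\qquad d(z,z+\pi(g))=k+1\ \text{ if $g$ is long}.
\]
The number of points is $\ell\le 2q^{12Jk}\le q^{13Jk}$.

\emph{Step 3: a recursion.} Let $\cC$ be a flag cover of $X$ of stretch $k$ at scale $1$, and let $m=\oct(\cC)$. For a word $\tau$, let $p(\tau)$ be the probability that $z$ and $z+\pi(g_\tau)$ are separated, where $z\in X$ is uniform and independent of $g_\tau$. By Step 2, $m\geq 1$ and
\begin{equation}\label{eq:boundary}
p(\tI\cdots\tI)=1,\qquad p(\tau)=0\ \text{ whenever }w(\tau)<1/k.
\end{equation}
Suppose that $\tau_i=\tI$. Let $\tau^\tN$ and $\tau^\tS$ be the words obtained by changing this letter to $\tN$ and to $\tS$. With $K=12\,m\log q$, we claim that
\begin{equation}\label{eq:recursion}
p(\tau)\le K\Bigl(p(\tau^\tN)+\sqrt{p(\tau^\tS)}+q^{-1/2}\Bigr).
\end{equation}
Choose $z\in X$ uniformly. Independently, choose all tensor factors but the $i$-th as in $g_\tau$. Let $b$ and $c$ be the products of the factors before and after position $i$, and define
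\[
\psi\colon V\to X,\qquad \psi(u)=z+\pi(b\otimes e_u\otimes c).
\]
For fixed $b,c,u,v$, the point $\psi(u)$ is uniform on $X$, and
\[
\psi(v)=\psi(u)+\pi\bigl(b\otimes(e_v-e_u)\otimes c\bigr).
\]
So the quantities $p_\tI,p_\tN,p_\tS$ of Lemma~\ref{lem:plane}, averaged over $\psi$, equal $p(\tau)$, $p(\tau^\tN)$ and $p(\tau^\tS)$. That lemma and the concavity of the square root give \eqref{eq:recursion}.

\emph{Step 4: solving the recursion.} Let $\gamma_j=q^{-2^{j-t}}$ for $0\le j\le t$. Consider a word $\tau$ whose first $i$ letters lie in $\{\tN,\tS\}$, exactly $j\le t$ of them being $\tS$, and whose other letters are $\tI$. We show by downward induction on $i$ that
\[
p(\tau)\le(3K)^{J-i}\gamma_j.
\]
If $i=J$ or $j=t$, then $w(\tau)<1/k$ by \eqref{eq:params}, so $p(\tau)=0$. Otherwise apply \eqref{eq:recursion} at position $i+1$. We have $3K\geq1$, $\sqrt{\gamma_{j+1}}=\gamma_j$ and $q^{-1/2}\le\gamma_j$. Each of the three terms in parentheses is therefore at most $(3K)^{J-i-1}\gamma_j$, which completes the induction. Taking $i=j=0$ and using \eqref{eq:boundary}, we find
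\begin{equation}\label{eq:final}
36\,m\log q=3K\ge q^{1/(J2^t)}.
\end{equation}

Finally, let $Q=n^{1/(13Jk)}$. If $Q\ge2$, let $q$ be the largest prime not exceeding $Q$. Then $X$ has at most $n$ points, and $q\ge\sqrt Q$ by Bertrand's postulate. Since $26J^22^t=\varphi(k)$, the theorem follows from \eqref{eq:final} and \eqref{eq:count}. If $Q<2$, the asserted bound is less than $1$, and two points at distance $k+1$ suffice.
\end{proof}
\end{theorem}

For the converse we use the ball-growing procedure of \cite{ap}. The only additional point is to obtain a flag cover from it.

\begin{theorem}\label{thm:upper}
For all integers $n\ge2$ and $k\ge1$, we have $M(n,k)\le 2n^{1+n^{4/k}}$.
\begin{proof}
Rescale so that $\delta=1$, let $r=\lceil k/4\rceil$, and write $B(x,s)$ for the closed ball. We proceed in rounds, maintaining a set $R$ of untreated points which is initially $X$.

A round begins with $R'=R$. While $R'$ is non-empty, choose $x\in R'$. Since $|X|\le n$, some $i\in\{0,\dots,r-1\}$ satisfies
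\[
|R'\cap B(x,2i+2)|\le n^{1/r}\,|R'\cap B(x,2i)|.
\]
Declare $R'\cap B(x,2i)$ a \emph{core}, and delete $B(x,2i+2)$ from $R'$. When $R'$ is empty, delete the cores from $R$. The cores of one round have diameter at most $4r-4$, and lie at distance greater than $2$ from each other. Together they contain a proportion at least $n^{-1/r}$ of $R$. So $R$ is empty after $D\le n^{1/r}\ln n+1$ rounds.

To each round associate the cover consisting of the closed $1$-neighborhoods of its cores, together with the set of all points of $X$ outside its cores. Every point lies in at most two members of this cover, and a point of a core lies in only one. Link two points if they share a member in every round. Points at distance at most $1$ are then linked. Every point lies in a core in some round, so linked points are at distance at most $4r-3\le k$.

In each round, a pairwise linked set either avoids all the cores or lies in the neighborhood of a core that it meets. Each cluster is therefore an intersection of one member from each round. So at most $2^D$ clusters contain a given point, and there are at most $n2^D\le 2n^{1+n^{4/k}}$ clusters in all.
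\end{proof}
\end{theorem}

\begin{corollary}\label{cor:threshold}
We have $M(n,k)\le2n^3$ for $k\ge\lceil4\log n\rceil$. Conversely, for each fixed $C$, the bound $M(n,k)\le2^{(\log n)^C}$ requires
\[
k\ge(\log n)\,2^{-O(\sqrt{\log\log n})}.
\]
\begin{proof}
The first statement follows from Theorem~\ref{thm:upper}. For the second we may assume that $k$ is an integer with $k\le2\log n$. Theorem~\ref{thm:lower} gives $k\,\varphi(k)=\Omega(\log n/\log\log n)$, and $\varphi(k)=2^{O(\sqrt{\log\log n})}$.
\end{proof}
\end{corollary}

We do not know whether the factor $\varphi(k)$ in Theorem~\ref{thm:lower} can be replaced by a constant.

\subsection{Euclidean data}
The spaces of Theorem~\ref{thm:lower} are artificial. In Euclidean space, \emph{every} sufficiently dense sample of a ball forces many clusters. For real $k>1$, put
\[
\lambda(k)=\frac{k}{\sqrt{k^2-1}}.
\]

\begin{theorem}\label{thm:euclid}
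Let $N\ge2$, $k>1$ and $0<\varepsilon<1/2$, and put $\kappa=(k+2\varepsilon)/(1-2\varepsilon)$. Let $X\subset\R^N$ be a finite set which comes within $\varepsilon\delta$ of every point of some ball of radius $k\delta$. Then every flag cover $\cC$ of $X$ of stretch $k$ at scale $\delta$ satisfies
\[
\log|\cC|\ \ge\ \oct(\cC)\ \ge\ \frac{\lambda(\kappa)^{N-2}}{6N}.
\]
\begin{proof}
Assume that $\delta=1$ and that the ball is centered at the origin. Define $\psi\colon\R^N\to X$ by projecting onto the closed ball and then taking a nearest point of $X$, with ties broken in a fixed order. Call $z,z'\in\R^N$ linked or separated according as $\psi(z),\psi(z')$ are. Then $z,z'$ are linked if $|z-z'|\le1-2\varepsilon$, and $z,-z$ are separated if $|z|>k/2+\varepsilon$. In particular $m=\oct(\cC)\ge1$.

Fix $\sigma>0$. For an integer $j\ge0$, let $c$ and $g$ be independent centered Gaussian vectors with covariances $\sigma^2(1-2^{-j})I$ and $\sigma^22^{-j}I$. Let $p_j$ be the probability that $c+g$ and $c-g$ are separated.

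Condition on $c$ and apply Lemma~\ref{lem:average}, with $g'$ an independent copy of $g$. The four pairs $(c\pm g,c\pm g')$ have the same law. The pair $(c+g,c+g')$ has midpoint $c+(g+g')/2$ and half-difference $(g-g')/2$. When $c$ is random these two vectors are independent, with the covariances belonging to $j+1$. Averaging over $c$ and using convexity of the square gives $p_j^2\le4m\,p_{j+1}$. Iterating,
\[
\frac{p_0}{4m}\le\Bigl(\frac{p_j}{4m}\Bigr)^{2^{-j}}\qquad\text{for all }j.
\]
Let $Z$ be a chi-squared variable with $N$ degrees of freedom. Then
\[
p_j\le\Pr\Bigl(Z>\frac{2^j(1-2\varepsilon)^2}{4\sigma^2}\Bigr),\qquad
p_0\ge\Pr(Z>u),\quad\text{where } u=\frac{(k+2\varepsilon)^2}{4\sigma^2}.
\]
Since $\Pr(Z>v)=e^{-v/2+o(v)}$ as $v\to\infty$, letting $j\to\infty$ yields
\[
4m\ge e^{u/(2\kappa^2)}\Pr(Z>u).
\]
Stirling's formula gives $\Gamma(a)\le3(a/e)^a$ for $a\ge1$, so
\[
\Pr(Z>u)=\frac1{\Gamma(N/2)}\int_{u/2}^\infty s^{N/2-1}e^{-s}\,ds\ \ge\ \frac{2}{3u}\Bigl(\frac uN\Bigr)^{N/2}e^{(N-u)/2}.
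\]
Choose $\sigma$ so that $u=N\lambda(\kappa)^2$. Then $u-N=u/\kappa^2$, the exponentials cancel, and $4m\ge2\lambda(\kappa)^{N-2}/(3N)$.
\end{proof}
\end{theorem}

We will see in Section~\ref{sec:hier} that the limiting base $\lambda(k)$ is optimal for every $k>1$.

\subsection{Functorial methods}
Let $\Met$ be the category of finite metric spaces and non-expansive maps, and let $\Meti$ be its subcategory of injective maps. A \emph{clustering functor} on either category assigns a flag cover to each space, in such a way that morphisms send linked pairs to linked pairs.

Following \cite{cghs}, a functor on $\Met$ has \emph{clustering parameter} $\delta$ if it links a two-point space exactly when the distance is at most $\delta$. It is proved there that such a functor refines $\slc_\delta$. Write $\Lambda^k_\delta$ for $\{0,\dots,k\}$ with the metric $\delta|i-j|$. Write $Y[w]$ for the space obtained from $Y$ by replacing each point with $w$ copies at mutual distance zero.

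Under functoriality, even the saving of Theorem~\ref{thm:upper} is unavailable.

\begin{theorem}\label{thm:functor}
Let $\delta>0$, and let $\f$ be a clustering functor on $\Meti$ which links the two points of $\Lambda^1_\delta$. Then at least one of the following holds.
\begin{enumerate}
\item[(1)] For some $c>0$ there are arbitrarily large $X$ with $|\f(X)|\ge2^{c|X|}$.
\item[(2)] For every $k$ there is a $w$ such that $\f$ links the two ends of $\Lambda^k_\delta[w]$.
\end{enumerate}
In particular, $\slc_\delta$ is the only clustering functor on $\Met$ with parameter $\delta$ for which (1) fails.
\begin{proof}
By symmetry, it does not matter which copies of the ends are used in (2). Suppose that (2) fails. Then there are $k,w\ge1$ such that the ends of $\Lambda^k_\delta[w]$ are linked, while the ends of $\Lambda^{k+1}_\delta[w']$ are separated for every $w'$.

Let $Y$ be a connected graph with edges of length $\delta$. If $d(x,y)=k\delta$, a shortest path gives an injective morphism $\Lambda^k_\delta[w]\to Y[w]$. So copies of $x$ and $y$ are linked in $Y[w]$. If $d(x,y)>k\delta$, the function $\min\{d(x,\cdot)/\delta,\,k+1\}$ lifts to an injective morphism $Y[w]\to\Lambda^{k+1}_\delta[w|Y|]$. So copies of $x$ and $y$ are separated.

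Now take vertices $x_1,y_1,\dots,x_m,y_m$ with $m\ge2$. If $k$ is odd, join all pairs with different indices. If $k$ is even, instead add $m+2$ vertices: one adjacent to all the $x_i$, one adjacent to all the $y_i$, and for each $i$ one adjacent to $y_i$ and to all $x_j$ with $j\ne i$. In both cases, attach a path with $\lfloor(k-1)/2\rfloor$ edges to each $x_i$ and each $y_i$. The tips of two of these paths are at distance $k\delta$ if their indices differ, and farther apart otherwise. The resulting graph $Y$ has at most $m(k+1)+2$ vertices, and $\oct(\f(Y[w]))\ge m$. By \eqref{eq:count}, this gives (1).

Finally, suppose that $\f$ is a functor on $\Met$ with parameter $\delta$ satisfying (2). The projection $\Lambda^k_\delta[w]\to\Lambda^k_\delta$ shows that the ends of every $\Lambda^k_\delta$ are linked. Thus $\slc_\delta$ refines $\f$, and the two coincide.
\end{proof}
\end{theorem}

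The last statement extends the uniqueness theorem of Carlsson and M\'emoli \cite{cm} from partitions to flag covers of subexponential size.

\section{Hierarchical Clustering}\label{sec:hier}
A \emph{sieve} on $X$ is a right-continuous family of flag covers, indexed by $\delta\ge0$, which coarsens as $\delta$ grows and is eventually $\{X\}$. Our lower bounds apply to each level of a sieve. Known embedding theorems show that they remain sharp in this setting.

Suppose that $d'$ is a metric on $X$ with $d/k\le d'\le d$. Then the sieve $\delta\mapsto\ml_\delta(X,d')$ has stretch $k$ with respect to $d$ at every scale. If $(X,d')$ embeds isometrically in $\ell_\infty^D$, each cluster is determined by the minima of the $D$ coordinates on it. Each level then has at most $|X|^D$ clusters.

For each integer $r\geq1$, Matou\v{s}ek \cite{mat} embeds any $n$-point metric space with distortion $2r-1$ in $\ell_\infty^D$, where $D=O(r\,n^{1/r}\log n)$. For integer $k$, this gives a sieve of stretch $k$ with $\exp(O(k\,n^{2/k}\log^2n))$ clusters at each level. In the Euclidean case the bounds match more closely.

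\begin{theorem}\label{thm:exact}
Fix $k>1$ and let $N\to\infty$. Every finite $X\subset\R^N$ has a sieve of stretch $k$ with at most $|X|^D$ clusters at each level, where $D=\lambda(k)^{N+o(N)}$. Moreover, there are sets $X\subset\R^N$ with $\log|X|=O(N\log N)$ for which the least number of clusters in a flag cover of stretch $k$ at scale $1$ is
\[
2^{\lambda(k)^{N+o(N)}}.
\]
\begin{proof}
For fixed $0<\phi<\pi/2$, the unit sphere of $\R^N$ can be covered by $(\sin\phi)^{-N+o(N)}$ caps of angular radius $\phi$ \cite{wyner}. Take $\cos\phi=1/k$, so that $1/\sin\phi=\lambda(k)$, and let $u_1,\dots,u_D$ be the centers. The metric $d'(x,y)=\max_i|\langle u_i,x-y\rangle|$ satisfies $d/k\le d'\le d$, which proves the first statement.

For the second, let $X$ be a maximal $(1/N)$-separated subset of a ball of radius $k$. Comparing volumes gives $|X|\le(2kN+1)^N$. The upper bound now follows from the first statement. The lower bound follows from Theorem~\ref{thm:euclid} with $\varepsilon=1/N$.
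\end{proof}
\end{theorem}

Another source of hierarchical methods, pursued in \cite{cgs}, is the \emph{injective envelope} $E(X,d)$ of Isbell \cite{isbell} and Dress \cite{dress}. It is the polyhedral complex of pointwise minimal functions $f\colon X\to\R$ with $f(x)+f(y)\ge d(x,y)$ for all $x,y$. The envelope of a subspace of $X$ embeds isometrically in $E(X,d)$. Tree metrics have envelopes of dimension at most one, and subsets of $\ell_\infty^D$ have envelopes of dimension at most $D$. One might hope that arbitrary envelopes allow much stronger dimension reduction than $\ell_\infty^D$ does. Our results show that they do not.

\begin{corollary}\label{cor:envelope}
For all integers $n\ge2$ and $k\ge1$, there is a metric space $(X,d)$ with at most $n$ points such that every metric $d'$ with $d/k\le d'\le d$ satisfies
\[
\dim E(X,d')\ge\frac{n^{1/(k\,\varphi(k))}}{36\log n}.
\]
For the subsets of $\R^N$ constructed in Theorem~\ref{thm:exact}, the least possible value of $\dim E(X,d')$ is $\lambda(k)^{N+o(N)}$.
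\begin{proof}
The cover $\ml_1(X,d')$ has stretch $k$ at scale $1$ with respect to $d$. By Theorems~\ref{thm:lower} and~\ref{thm:euclid} and the embedding above, it suffices to show that an octahedron $(x_i,y_i)_{i\le m}$ in this cover forces $\dim E(X,d')\ge m$. This is a case of the dimension criterion of Dress \cite{dress}, which we check directly.

Consider the functions $f$ on the $2m$ points of the octahedron with $f>1/2$ and $f(x_i)+f(y_i)=d'(x_i,y_i)$ for all $i$. Since $d'(x_i,y_i)>1$, they form an open box of dimension $m$. All other distances between these points are at most $1$, so each such $f$ satisfies the defining inequalities. Each point belongs to a pair for which equality holds, so $f$ is minimal. The box therefore lies in the envelope of these $2m$ points.
\end{proof}
\end{corollary}

\end{document}
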